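# Understanding What Head Dynamics Reveal in Federated Regression: An Inverse Problem for the Bures–Wasserstein Barycenter Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Obuchi showed that federated averaging of closest optimal heads runs the Bures–Wasserstein (BW) barycenter iteration on the clients' optimal Gram matrices. We ask what these dynamics determine about the clients. With $C$ targets, two client populations induce the same dynamics exactly when, after a natural normalization, they agree on the law of every two-target block and on the conditional mean of every minor given that block. Up to an unavoidable rescaling, the dynamics therefore determine every population if $C=2$ and every finite federation for all $C$. They determine no population with a continuous density if $C\ge3$. At relative accuracy $\varepsilon$, the number of clients needed to imitate a population with bounded spectra is $\Theta(\log^{2C-2}(1/\varepsilon))$ in the worst case. Finally, for a single run with $M$ generic clients, $M-1$ rounds determine no client, whereas $M$ rounds determine all of them up to finitely many candidates. One more round from a fresh broadcast removes the ambiguity, and for $M\ge3$ so does continuing the run.

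## 1 Introduction

In federated averaging, clients train a shared model locally and a server averages the results. Ma and Obuchi (2026) analyzed this process for multivariate regression with a shared linear head in the unconstrained feature model (UFM). Local optimality fixes the Gram matrix of a client's head as an injective function of its target covariance. When each client returns the optimal head closest to the broadcast, the shared Gram matrix follows the iteration of Álvarez-Esteban et al. (2016) and converges to a BW barycenter. Their correction of the gap to centralized training asks clients to share target moments.

It is natural to ask whether the uncorrected protocol keeps those moments hidden. The limit is one matrix and says little. If all matrices commute, the whole trajectory depends only on the mean square root of the clients' Gram matrices. Otherwise, each client reacts to the broadcast in its own way, and the average reaction may say much more.

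We characterize the information in the dynamics exactly (Theorem 1). The key is a formula that expresses the selected head through minors and just two Gaussian vectors, for any number of targets. The characterization also decides when the BW Fréchet function determines a distribution of covariance matrices. We then find the sharp size of a federation that imitates a given population (Theorem 2). Its exponent is linear in $C$, although each client has $C(C+1)/2$ parameters.

An observer of one run sees the dynamics only along an orbit, which itself depends on the unknown clients. We prove that the first $M$ rounds nevertheless carry no redundant information, so the threshold suggested by counting parameters is exact (Theorem 3).

## 2 Related work

**Optimal transport and matrix barycenters.** Work on the barycenter iteration treats the forward problem of convergence and rates (Álvarez-Esteban et al., 2016; Bhatia et al., 2019; Altschuler et al., 2021; Afham, 2026). Maunu et al. (2023) recover an unknown matrix as the barycenter of known inputs. Here the inputs are unknown. We know of no earlier description of what the iteration, or the BW Fréchet function, determines about them. The failure of injectivity for $C\ge3$ resembles that of the cosine transform on Grassmannians (Goodey and Howard, 1990).

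**Leakage through aggregation.** Secure aggregation reveals only the sum of the uploads (Bonawitz et al., 2017). Elkordy et al. (2023) bound the remaining leakage for identically distributed clients. Lam et al. (2021) and So et al. (2023) separate clients by exploiting changes in participation, and Marchand et al. (2023) exploit the structure of a fully connected first layer. In our setting, participation never changes and only a linear head is shared.

**Techniques.** Gaussian integrals for inverse determinants are standard in random matrix theory. We combine them with the symmetric Cayley identity, due to Gårding (see Caracciolo et al., 2013). Our counting argument is in the spirit of Mandache (2001). Jacobian criteria for finite identifiability are standard in algebraic statistics (Améndola et al., 2016), and generating monodromy from a local transposition follows Harris (1979). Sontag (2002) bounds the number of experiments needed for identification when they can be chosen freely, which the points of an orbit cannot.

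## 3 Formulation

**Federated regression under the selection rule.** There are $M\ge2$ clients with weights $p_m>0$ summing to one, $C\ge2$ targets, and a head $W\in\mathbb R^{C\times P}$ with $P\ge C$. Client $m$ has target covariance $\Sigma_m\succ\lambda_H\lambda_WI$, where $\lambda_H,\lambda_W>0$ are the feature and head penalties.

We use two facts from Ma and Obuchi (2026, Section 4.1 and Lemma 1). The client's optimal Gram matrix is
$$\phi(\Sigma_m)=\sqrt{\lambda_H/\lambda_W}\,\Sigma_m^{1/2}-\lambda_HI\succ0 .$$
If $G=WW^\top\succ0$, the head closest to $W$ with Gram matrix $A$ is $T(G,A)W$, where
$$T(G,A)=G^{-1/2}(G^{1/2}AG^{1/2})^{1/2}G^{-1/2}.$$
This matrix is the unique positive-semidefinite (PSD) solution of $TGT=A$.

**Populations.** A *population* is a probability measure $\nu$ with compact support in the positive-definite cone. A federation is the population $\sum_mp_m\delta_{\phi(\Sigma_m)}$. Averaging gives
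$$W_{t+1}=S_\nu(G_t)W_t,\qquad G_{t+1}=S_\nu(G_t)G_tS_\nu(G_t),\qquad S_\nu(G)=\int T(G,A)\,d\nu(A).$$
Since $S_\nu(G_t)=T(G_t,G_{t+1})$, knowing the Gram dynamics is the same as knowing $S_\nu$.

Put $F(G,A)=\operatorname{tr}(G^{1/2}AG^{1/2})^{1/2}$ and $f_\nu(G)=\int F(G,A)\,d\nu$, so that $f_\nu(G)=\operatorname{tr}GS_\nu(G)$ for $G\succ0$. The Fréchet function is
$$V_\nu(G)=\int d_{\rm BW}^2(G,A)\,d\nu=\operatorname{tr}G+\int\operatorname{tr}A\,d\nu-2f_\nu(G),$$
and $\nabla V_\nu=I-S_\nu$ (Bhatia et al., 2019).

**The unavoidable ambiguity.** Because $T(G,c^2A)=cT(G,A)$ for $c>0$, a client's weight can be traded against its scale. Two populations are *equivalent* if they give the same integral to every continuous function that is homogeneous of degree $1/2$. Equivalent populations have the same dynamics.

In particular, a federation acts only through its *client matrices* $A_m=p_m^2\phi(\Sigma_m)$, with $S_\nu(G)=\sum_mT(G,A_m)$. Two lists, each consisting of pairwise nonproportional client matrices, are equivalent exactly when they agree up to order.

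**Notation.** We write $d=C(C+1)/2$. The matrix of all $k\times k$ minors of $A$ is $\wedge^kA$, with $\wedge^0A=1$. Inner products are Frobenius inner products.

## 4 Theoretical analysis

### 4.1 A two-vector formula for the selected head

**Lemma 1 (Two-vector formula).** *Let $G,A\succ0$, and let $Z\in\mathbb R^{C\times2}$ have independent $N(0,G)$ columns. Then*
$$T(G,A)=\sum_{k=1}^C\frac{2^{k-1/2}\,\Gamma(k-\frac12)}{\pi}\;Q_k(G,A)\;\mathbb E\big[(\operatorname{tr}Z^\top AZ)^{1/2-k}\big],\tag{1}$$
*where $Q_k(G,A)=\nabla_G\langle\wedge^kG,\wedge^kA\rangle$ is positive definite and linear in $\wedge^kA$.*

Thus a client enters only through its minors and its two-target blocks $Z^\top AZ$. The proof is in Appendix A.1.

### 4.2 Populations with the same dynamics

The next theorem shows that everything entering (1) can also be read back from the dynamics.

**Theorem 1 (Information in the Gram dynamics).** *For populations $\nu$ and $\nu'$, the following are equivalent.*

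*(a) They induce the same Gram dynamics.*

*(b) Their Fréchet functions differ by a constant.*

*(c) For every $0\le k\le C$, every $Z\in\mathbb R^{C\times2}$ of rank two, and every continuous function $g$ on positive-definite $2\times2$ matrices that is homogeneous of degree $1/2-k$,*
$$\int g(Z^\top AZ)\wedge^k\!A\;d\nu=\int g(Z^\top AZ)\wedge^k\!A\;d\nu'.$$

*Proof sketch.* Lemma 1 gives (c)⇒(a). Conversely, $S_\nu$ is a mixture of gradients of log-determinants. The Cayley identity turns its derivatives into ratios of determinants, and these are Laplace transforms of the quantities in (c). Appendix A.2 gives the full proof.

To interpret (c), weight each client by $(\operatorname{tr}Z^\top AZ)^{1/2}$ and rescale $A$ so that this block has unit trace. The case $k=0$ fixes the weighted law of the block. The other cases fix the conditional means of the minors given the block.

**Corollary 1 (Identifiability).** *Up to equivalence:*

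*(i) if $C=2$, the dynamics determine every population;*

*(ii) for every $C$, they determine every finite federation among all populations;*

*(iii) if $C\ge3$ and $\nu$ has a density bounded away from zero on some open set, then an inequivalent population has the same dynamics and the same Fréchet function.*

Appendix A.3 gives the proof.

### 4.3 The dynamics at finite accuracy

Call $\nu'$ an *$\varepsilon$-substitute* for $\nu$ if
$$(1-\varepsilon)S_\nu(G)\preceq S_{\nu'}(G)\preceq(1+\varepsilon)S_\nu(G)\qquad\text{for every }G\succ0.$$
Fix $\kappa>1$ and put $\mathcal K=\{A:I\preceq A\preceq\kappa I\}$. Let $N(\varepsilon)$ be the least $N$ such that every population on $\mathcal K$ has an $\varepsilon$-substitute on $\mathcal K$ with at most $N$ atoms.

**Theorem 2 (Size of a substitute).** *As $\varepsilon\downarrow0$,*
$$N(\varepsilon)=\Theta\big(\log^{2C-2}(1/\varepsilon)\big),$$
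*with constants depending only on $C$ and $\kappa$. For the upper bound, the atoms can be chosen in the support of $\nu$.*

*Proof sketch.* The trace-one matrices of rank at most two form a variety of dimension $2C-2$. Polynomial approximation on this variety, Lemma 1 and Carathéodory's theorem give the upper bound. For the lower bound, we recover the moments of populations on a family of dimension $2C-2$ and count distinguishable populations. See Appendix B.

Matching all polynomial moments of $A/\operatorname{tr}A$ would give the exponent $d-1$. For six targets, Theorem 2 lowers it from $20$ to the optimal value $10$.

### 4.4 Recovery from a single run

We now fix a federation and observe only the broadcasts $W_0,\dots,W_n$ of $n$ rounds.

**Theorem 3 (Threshold at $M$ rounds).** *For all $M,C\ge2$ and Lebesgue-almost every positive-definite $(G_0,A_1,\dots,A_M)$, the following hold.*

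*(i) If $1\le n<M$, any $M-n$ client matrices can be moved freely in a neighborhood, and the other $n$ adjusted, without changing $W_0,\dots,W_n$.*

*(ii) Only finitely many lists of $M$ client matrices reproduce $W_0,\dots,W_M$. One further round from almost any fresh broadcast identifies the true list up to order.*

*(iii) If $M\ge3$, the broadcasts $W_0,\dots,W_{Md}$ identify the list of $M$ client matrices up to order, with no fresh broadcast.*

*Proof sketch.* Parts (i) and (ii) require a Jacobian determinant not to vanish identically. We continue the run to complex parameters and show that the signs of its matrix square roots can be chosen independently across clients and rounds, subject to a determinant condition. Suitable signs make the Jacobian explicit. For (iii), a trace identity forces any competing list to be algebraic over the true one, so the two lists have the same dynamics. Appendices C and D give the details.

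With equal weights, $\Sigma_m=(\lambda_W/\lambda_H)(M^2A_m+\lambda_HI)^2$. The uncorrected protocol therefore reveals the unordered list of target covariances, even under secure aggregation.

The corrected protocol of Ma and Obuchi does not reveal this list if its moments are securely aggregated. Its broadcasts depend only on $W_0$ and the pooled mean and covariance, which can be computed from sums over clients.

## 5 Discussion

**Limitations.** The results concern exact selection in the fully active UFM, and we report no experiments. Theorem 3 assumes exact observations and gives no efficient reconstruction algorithm. Precision matters: by Theorem 2, any $M$ clients in $\mathcal K$ are imitated by half of them, reweighted, to accuracy $\exp(-\Omega(M^{1/(2C-2)}))$.

**Perspectives.** The threshold $M$ for finite ambiguity is sharp. For uniqueness within one run, we have shown only that the threshold lies between $M$ and $Md$ when $M\ge3$. We expect $M+1$ rounds to suffice.

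**Conclusion.** The Gram dynamics record two targets at a time in distribution, and the remaining structure through mean minors. This is too little to identify a continuous population with three or more targets, but enough to identify any finite federation.

## Appendix A. Populations with the same dynamics

This appendix proves Lemma 1, Theorem 1 and Corollary 1.

### A.1 The two-vector formula

With $B=G^{1/2}AG^{1/2}$, we have $(A^{-1}+sG)^{-1}=G^{-1/2}B(I+sB)^{-1}G^{-1/2}$. Diagonalizing $B$ gives
$$T(G,A)=\frac1\pi\int_0^\infty(A^{-1}+sG)^{-1}\frac{ds}{s^{1/2}},\qquad F(G,A)=\frac1{2\pi}\int_0^\infty\log\det(I+sGA)\frac{ds}{s^{3/2}}.\tag{2}$$
By Cauchy–Binet, $\det(I+sGA)=\sum_ks^k\langle\wedge^kG,\wedge^kA\rangle$. Taking the gradient in $G$ yields
$$\det(I+sGA)\,(A^{-1}+sG)^{-1}=\sum_{k=1}^Cs^{k-1}Q_k(G,A).$$
The coefficients of $\det(I+sB)\,B(I+sB)^{-1}$ are positive diagonal matrices in an eigenbasis of $B$, so $Q_k\succ0$.

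Finally, $\det(I+sGA)^{-1}=\mathbb E\exp(-\frac s2\operatorname{tr}Z^\top AZ)$. Hence, for $1\le k\le C$,
$$\int_0^\infty\frac{s^{k-3/2}\,ds}{\det(I+sGA)}=2^{k-1/2}\,\Gamma(k-\tfrac12)\,\mathbb E\big[(\operatorname{tr}Z^\top AZ)^{1/2-k}\big]<\infty.\tag{3}$$
Substitution into (2) proves (1). ∎

### A.2 Proof of Theorem 1

For a symmetric variable $X\succ0$, let $\partial$ be the matrix with entries $\frac{1+\delta_{ij}}2\,\partial/\partial X_{ij}$. The symmetric Cayley identity (Caracciolo et al., 2013) states that, for index sets $\alpha,\beta$ of size $k\ge1$,
$$\det(\partial_{\alpha\beta})(\det X)^z=b_k(z)(\det X)^z\det\big((X^{-1})_{\alpha\beta}\big),\qquad b_k(z)=\prod_{j=0}^{k-1}\Big(z+\frac j2\Big).\tag{4}$$
Differentiate at $z=0$. Since $b_k(0)=0\ne b_k'(0)$, every $k\times k$ minor of $X^{-1}$ is a fixed linear combination of $k$th derivatives of $\log\det X$.

The equivalence of (a) and (b) follows from $\nabla V_\nu=I-S_\nu$, and (c)⇒(a) follows from (1). Assume (a), and put $\sigma=\nu-\nu'$. Call a function of $(s,A)$ *null* if its integral against $s^{-3/2}ds\,d\sigma(A)$ is zero.

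Let $R=(G+(sA)^{-1})^{-1}$, the gradient in $G$ of $\log\det(G+(sA)^{-1})$. By (2), $R$ is null for every $G\succ0$. The bound $\|R\|=O(\min(s,1))$ holds locally uniformly in $G$, so we may differentiate repeatedly under the integral. By (4), every minor of $R$ of positive order is null. Therefore
$$\det(I+HR)-1=\frac{\det(I+s(G+H)A)}{\det(I+sGA)}-1$$
is null for every symmetric $H$.

Subtract the case $H=-G$, put $Y=G+H$, and take the part of degree $k\ge1$ in $Y$. This shows that
$$\frac{s^k\langle\wedge^kY,\wedge^kA\rangle}{\det(I+sGA)}$$
is null for every symmetric $Y$. The integral of $s^k\wedge^k\!A/\det(I+sGA)$ lies in the span of the matrices $\wedge^kY$ and is orthogonal to that span, so it vanishes. By (3), the function
$$u_k(Z)=\int(\operatorname{tr}Z^\top AZ)^{1/2-k}\wedge^k\!A\;d\sigma$$
satisfies
$$\int u_k(Z)\,e^{-\operatorname{tr}(G^{-1}ZZ^\top)/2}\,dZ=0\qquad\text{for all }G\succ0.$$
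Since $u_k$ depends only on $ZZ^\top$, uniqueness of the Laplace transform and continuity give $u_k(Z)=0$ for $Z\ne0$. Also $u_0(Z)=\langle ZZ^\top,u_1(Z)\rangle=0$.

Fix $Z$ of rank two, put $B=Z^\top AZ$, and replace $Z$ by $Z(I+H)^{1/2}$ for small symmetric $H$. We have
$$\big(\operatorname{tr}(I+H)B\big)^{1/2-k}=(\operatorname{tr}B)^{1/2-k}\sum_{j\ge0}\binom{1/2-k}{j}\Big\langle H,\frac B{\operatorname{tr}B}\Big\rangle^j .$$
No binomial coefficient vanishes. Hence (c) holds whenever $g(B)$ is $(\operatorname{tr}B)^{1/2-k}$ times a polynomial in $B/\operatorname{tr}B$. Weierstrass approximation on the compact supports completes the proof. ∎

### A.3 Proof of Corollary 1

For (i), take $k=0$ and $Z=I$ in (c).

For (ii), let the atoms of $\nu$ lie on the rays of pairwise nonproportional matrices $B_1,\dots,B_r$, and let $\nu'$ have the same dynamics. If $A$ and $B$ are not proportional, then $v^\top Av/v^\top Bv$ is not constant. The set of $Z$ for which $Z^\top AZ$ and $Z^\top BZ$ are proportional is then a proper algebraic set.

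Take $A\in\operatorname{supp}\nu'$. By (c) with $k=0$, each block $Z^\top AZ$ is proportional to some $Z^\top B_jZ$. Finitely many proper algebraic sets cannot cover the matrices of rank two, so $A$ lies on one of the rays. Now choose $Z$ whose blocks separate the rays. Then (c) shows that $\int\sqrt{\operatorname{tr}A}$ over each ray is the same for both populations, which proves equivalence.

For (iii), (4) gives
$$\det(\partial)^2(\det X)^z=b_C(z)\,b_C(z-1)\,(\det X)^{z-2}.$$
For $C\ge3$, the coefficient has a double zero at $z=0$, so $\det(\partial)^2\log\det X=0$. As a function of $A$, $\log\det(I+sGA)$ is a translate of $\log\det A$ plus a constant. Thus (2) gives $\det(\partial_A)^2F(G,A)=0$.

Let $\chi\ge0$ be a nonzero smooth function with compact support in the given open set, and put $\psi=\det(\partial)^2\chi$. Integration by parts shows that $\psi$ is orthogonal to $1$, to $\operatorname{tr}A$ and to every $F(G,\cdot)$. For small $\delta>0$, the measure $\nu+\delta\psi\,dA$ is therefore a population with Fréchet function $V_\nu$. It is not equivalent to $\nu$, because
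$$\int\sqrt{\operatorname{tr}A}\;\psi\,dA=\int\chi(A)\,\frac{d^{2C}\sqrt t}{dt^{2C}}\Big|_{t=\operatorname{tr}A}\,dA<0.\qquad∎$$

## Appendix B. The size of a substitute

This appendix proves Theorem 2. Let $\Xi$ be the set of PSD matrices of trace one and rank at most two. The positive constants $K,\theta$ depend only on $C,\kappa$ and may change between occurrences.

### B.1 Upper bound

For $1\le k\le C$, truncate the Taylor series of $x^{1/2-k}$ at $\kappa$. This gives a polynomial $\pi_k$ of degree at most $n=O(\log(1/\varepsilon))$ with relative error at most $\varepsilon/3$ on $[1,\kappa]$.

Put $\xi=ZZ^\top/\|Z\|_F^2\in\Xi$. In (1), replace $(\operatorname{tr}Z^\top AZ)^{1/2-k}$ by $\|Z\|_F^{1-2k}\pi_k(\langle\xi,A\rangle)$, and call the result $\widehat T$. Since $Q_k\succ0$,
$$(1-\varepsilon/3)\,T\preceq\widehat T\preceq(1+\varepsilon/3)\,T\qquad(G\succ0,\ A\in\mathcal K).$$

The projective variety of symmetric matrices of rank at most two has dimension $2C-2$. Polynomials of degree at most $n$ therefore restrict to a space of dimension $O(n^{2C-2})$ on $\Xi$. Consequently the continuous map
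$$A\longmapsto\big(\xi\mapsto\pi_k(\langle\xi,A\rangle)\wedge^k\!A\big)_{1\le k\le C}$$
takes values in a space of dimension $O(n^{2C-2})$.

By Carathéodory's theorem, some population $\nu'$ on $O(n^{2C-2})$ points of $\operatorname{supp}\nu$ gives this map the same mean as $\nu$. Then $\int\widehat T\,d\nu'=\int\widehat T\,d\nu$ for every $G$, so $\nu'$ is an $\varepsilon$-substitute when $\varepsilon\le1$.

### B.2 Lower bound

Write $\|f\|=\sup\{|f(G)|:G\succeq0,\ \operatorname{tr}G\le1\}$. An $\varepsilon$-substitute satisfies $\|f_\nu-f_{\nu'}\|\le\varepsilon\sqrt{C\kappa}$.

We use the following standard estimate. Suppose $h$ is holomorphic and bounded by $K$ on a fixed complex ball centered at $0$, and $|h|\le\varepsilon\le1$ at its real points. Then its Taylor coefficients of order $j$ are at most $K^{j+1}\varepsilon^\theta$. To obtain this, apply the two-constants theorem (Ransford, 1995) and Cauchy's estimate in each real direction. Then bound the coefficients of a form of degree $j$ by $K^j$ times its supremum on the real unit ball.

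**Recovering moments.** Let $\mathcal E\cong\mathbb R^{2C-2}$ be the space of traceless symmetric matrices supported on the first two rows and columns. Consider populations of matrices $A=\frac{1+\kappa}2(I+x)\in\mathcal K$, with $x$ in a small fixed cube in $\mathcal E$. Let $\sigma$ be a difference of two such populations with $\|f_\sigma\|\le\varepsilon$. We claim that, for every multi-index $\alpha$,
$$\Big|\int x^\alpha\,d\sigma\Big|\le K^{|\alpha|+1}\varepsilon^\theta.\tag{5}$$

For complex $|w|<1$, put
$$D(w)=\begin{pmatrix}1+\operatorname{Re}w&\operatorname{Im}w\\\operatorname{Im}w&1-\operatorname{Re}w\end{pmatrix}.$$
For $Z$ near $(e_1,e_2)/\sqrt2$, write $Z^\top AZ=a^2D(w)^2$, where $a>0$ is bounded and $|w|\le r<1$ uniformly. The $2\times2$ identity $F(G,B)^2=\operatorname{tr}GB+2\sqrt{\det G\det B}$ gives
$$F(ZD(z)^2Z^\top,A)=F(D(z)^2,Z^\top AZ)=2a\,(1+z\bar w)^{1/2}(1+\bar zw)^{1/2}.$$
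The coefficient of $z^j\bar z^j$ is $2\binom{1/2}j^2a|w|^{2j}$. Apply the estimate in the variables $(\operatorname{Re}z,\operatorname{Im}z)$ and combine it with the trivial bound:
$$\Big|\int a|w|^{2j}d\sigma\Big|\le\min(K^{j+1}\varepsilon^\theta,Kr^{2j}).$$
Expand $\sqrt{\operatorname{tr}Z^\top AZ}=a\sqrt{2(1+|w|^2)}$ in powers of $|w|^2$, and split the series at a small multiple of $\log(1/\varepsilon)$. This gives $\big|\int\sqrt{\langle ZZ^\top,A\rangle}\,d\sigma\big|\le K\varepsilon^\theta$.

The space $\mathcal E$ is the tangent space of $\Xi$ at $\xi_0=\operatorname{diag}(\frac12,\frac12,0,\dots,0)$, and $\xi_0\perp\mathcal E$. The projections $y$ of nearby points of $\Xi$ onto $\mathcal E$ therefore fill a neighborhood of $0$. On this neighborhood,
$$\Big|\int\sqrt{1+\langle y,x\rangle}\,d\sigma\Big|\le K\varepsilon^\theta .$$
The coefficient of $y^\alpha$ is $\binom{1/2}{|\alpha|}\frac{|\alpha|!}{\alpha!}\int x^\alpha d\sigma$, so a second application of the estimate proves (5).

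**Counting.** Let $\varphi_1,\dots,\varphi_L$ be the nonconstant tensor Legendre polynomials of degree at most $n$, orthonormal for the uniform probability measure on the cube. Then $L=\Theta(n^{2C-2})$, and their suprema and sums of absolute coefficients are at most $K^n$.

The functions $1+\sum_it_i\varphi_i$ with $|t_i|\le\tau=1/(LK^n)$ are probability densities. By (5), if two of them have $\|f_t-f_{t'}\|\le\varepsilon$, then $\max_i|t_i-t'_i|\le K^{n+1}\varepsilon^\theta$. Choose $n=\lfloor c\log(1/\varepsilon)\rfloor$ with $c>0$ so small that this bound is below $\tau\varepsilon^{\theta/2}$ for small $\varepsilon$. A grid in $t$ gives at least $\varepsilon^{-\theta L/2}$ populations whose functions $f$ are pairwise more than $\varepsilon$ apart.

On $\mathcal K$, the function $F(G,\cdot)$ is bounded and Lipschitz, uniformly for $\operatorname{tr}G\le1$. Take nets for the atoms and an $\ell^1$ net for the weights. The functions $f$ of populations with at most $N$ atoms are then covered by $(K/\varepsilon)^{N(d+1)}$ balls of radius $\varepsilon/4$.

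For $N=N(\varepsilon/(4\sqrt{C\kappa}))$, no two of the separated populations have substitutes in the same ball. Hence
$$N(d+1)\log(K/\varepsilon)\ge\tfrac12\theta L\log(1/\varepsilon),$$
so $N=\Omega(L)$. ∎

## Appendix C. The threshold at $M$ rounds

This appendix proves Theorem 3(i) and (ii).

Call an instance $x=(G_0,A_1,\dots,A_M)$ *generic* if its $(M+1)d$ entries are algebraically independent over $\mathbb Q$. Almost every instance is generic. We repeatedly use the following principle.

**(G)** A real-analytic function on the set of instances that is algebraic over $\mathbb Q(x)$ and vanishes at a generic instance vanishes identically.

Otherwise, after clearing denominators, the constant term of its minimal polynomial would be a nonzero rational polynomial vanishing at that instance. The same argument applies over any subfield of $\mathbb R$.

### C.1 Complex runs

Call a matrix *regular* if it has $C$ distinct nonzero eigenvalues. Let $G,A$ be complex symmetric with $GA$ regular. The equation $TGT=A$ says that $(GT)^2=GA$. It has $2^C$ solutions, one for each choice of square roots $\sigma_i$ of the eigenvalues of $GA$. Each solution is symmetric, because $GT$ is a polynomial in $GA$. On symmetric matrices, the linearization
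$$\mathcal L[Y]=TGY+YGT$$
has eigenvalues $\sigma_i+\sigma_j\neq0$, $i\le j$.

A *complex run of length $n$* consists of weights $c\in\mathbb C^M$ and complex symmetric matrices $G_0$, $A_m$ and $T_{tm}$, $0\le t<n$. With $S_t=\sum_mc_mT_{tm}$ and $G_{t+1}=S_tG_tS_t$, we require:

- **(R1)** $G_tA_m$ is regular and $T_{tm}G_tT_{tm}=A_m$ for $t<n$;
- **(R2)** $\det T_{t+1,m}\,\det S_t=\det T_{tm}$ for $t<n-1$.

Let $X_n$ be the set of these runs. The square of (R2) follows from (R1). Thus (R2) holds when all matrices are positive definite, and in general it selects $2^{C-1}$ solutions related by even numbers of sign changes.

The set $X_1$ is the complement of a hypersurface in the coordinates $(c,G_0,T_{01},\dots,T_{0M})$. The set $X_{n+1}$ is a finite covering of the open set $X_n^\circ\subset X_n$ on which every $G_nA_m$ is regular. Hence each $X_n$ is a complex manifold with these local coordinates.

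### C.2 An explicit orbit

For $0<q<1$, take two clients with matrices $\frac14v_\pm v_\pm^\top$, where $v_\pm=(1,\pm\sqrt q)^\top$. At $G=\operatorname{diag}(g_1,g_2)$, their maps $T$ sum to $\operatorname{diag}(1,q)/\sqrt{g_1+qg_2}$. They therefore generate the orbit
$$G_t=\frac{\operatorname{diag}(1,q^{2t})}{1+q^{2t-1}}.\tag{6}$$
In dimension $C$, take a direct sum of such blocks. If $C$ is odd, add a scalar block with both client matrices equal to $1/4$ and $G_t=1$. The map $T$ is continuous for $G\succ0$ and $A\succeq0$, so every finite piece of this orbit is a limit of orbits with positive-definite clients.

For $t<n$, the two eigenvalues of $G_tG_n^{-1}$ in a block lie strictly on opposite sides of $1$ and tend to $1$ as $q\uparrow1$. Choosing the block parameters successively closer to $1$ makes $G_tG_n^{-1}$ regular for all $t<n$.

Separately, every $G_tA_j$ is regular when $G_0=I$ and both clients have the same regular diagonal matrix. Each of these conditions is the nonvanishing of an analytic function on a connected set. Thus, for every $n$, some positive-definite two-client instance satisfies all of them up to time $n$.

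### C.3 Connectedness

**Lemma 2.** *The manifold $X_n$ is connected if $M\ge3$, or if $M=2$ and $n\le2$.*

*Proof.* We argue by induction, since $X_1$ is connected. Assume that $X_n$ is connected, and fix a client $m$.

If $M\ge3$, give weight one to two other clients, chosen as in C.2. If $M=2$ and $n=1$, give the other client weight one and a regular positive diagonal matrix, with $G_0=I$. Give all remaining clients, including $m$, weight zero and the matrix
$$A(\sigma)=G_n^{-1/2}\operatorname{diag}(\sigma_1^2,\dots,\sigma_C^2)\,G_n^{-1/2},$$
where the $\sigma_i$ are distinct, positive and close to $1$. Since $G_tG_n^{-1}$ is regular for $t<n$, the positive-definite solutions $T_{tj}$ define a point of $X_n^\circ$. Thus $X_n^\circ$ is the complement of a proper analytic subset, and it is connected.

Because $c_m=0$, moving $A_m$ changes no $G_t$. Let $\mathcal U$ be the set of complex symmetric $A$ for which $G_tA$ is regular for all $t\le n$. At each time $t$, a loop in $\mathcal U$ acts on the $2C$ square roots of the eigenvalues of $G_tA$ by a signed permutation. We make two observations.

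First, every signed permutation occurs at time $n$. Join $\sigma$ to its image under that permutation inside the connected set $\{\sigma_i\ne0,\ \sigma_i\ne\pm\sigma_j\}\subset\mathbb C^C$. Then perturb the loop $A(\sigma)$ off the complex hypersurfaces excluded at earlier times.

Second, some loop acts as a transposition at time $n$ and trivially at earlier times. Exchange $\sigma_1$ and $\sigma_2$ along a path near $(1,\dots,1)$. For $t<n$, the matrix $G_tA(\sigma)$ stays near the regular matrix $G_tG_n^{-1}$, so its roots are not permuted.

The loops acting trivially before time $n$ form a normal subgroup. By the first observation, their image at time $n$ is normal in the group of signed permutations. By the second, it contains a transposition. Multiplying $(1\,2)$ by its conjugate under the first sign change gives the sign change of coordinates $1$ and $2$. The image therefore contains all even sign changes.

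These loops lift to closed loops in $X_n^\circ$. They act transitively on the admissible values of $T_{nm}$ and fix $T_{nj}$ for $j\ne m$. This property persists under a change of base point, and $m$ was arbitrary. The monodromy of $X_{n+1}\to X_n^\circ$ is therefore transitive. ∎

Runs with positive weights and positive-definite matrices contain an open set of real local coordinates. Under the hypotheses of Lemma 2, a holomorphic function that vanishes on them vanishes on all of $X_n$. Positive weights can be absorbed by replacing $(A_m,T_{tm})$ with $(c_m^2A_m,c_mT_{tm})$. This only rescales columns in the determinants below.

### C.4 The Jacobian

Let $\mathcal L_{tm}$ be the linearization at $(G_t,T_{tm})$. At fixed $G_t$, the derivative of $T_{tm}$ in $A_m$ is $\mathcal L_{tm}^{-1}$. Define the $kd\times kd$ determinant
$$\Delta_k=\det\big[\mathcal L_{tm}^{-1}\big]_{0\le t<k,\ 1\le m\le k}.$$

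**Lemma 3.** *At a generic instance, $\Delta_k\ne0$ for $1\le k\le M$.*

*Proof.* The case $k=1$ is immediate. By (G) and Lemma 2, it suffices otherwise to find one complex run with $\Delta_k\ne0$. We take $c=(1,0,\dots,0)$ and let clients $m>k$ copy client $k$.

**The case $C$ even or $k\ge3$.** For a zero-one matrix $N$ of size $k-1$, let $E(N)$ be the $k\times k$ matrix with ones in its first row and column and remaining entries $(-1)^{N_{ab}}$. Subtracting the first row from the others gives $\det E(N)=(-2)^{k-1}\det N$.

Choose $N_1,\dots,N_C$ invertible over $\mathbb F_2$ with sum zero. For even $C$, take all of them equal to $I$. For odd $C$, take $N$, $I+N$ and $C-2$ copies of $I$, where $N$ is the companion matrix of $u^{k-1}+u+1$. For $k\ge3$ this polynomial has no root in $\mathbb F_2$, so $N$ and $I+N$ are invertible. The sign matrices $E^i=E(N_i)$ are then invertible over $\mathbb R$, and their entrywise product is the all-ones matrix.

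Put
$$G_t=A_m=\operatorname{diag}(g_1,\dots,g_C),\qquad T_{tm}=\operatorname{diag}(E^1_{tm},\dots,E^C_{tm}),$$
with $g_1\gg\dots\gg g_C>0$. This is a complex run, and
$$\Delta_k=\prod_{i\le j}\det\Big[\frac1{E^i_{tm}g_i+E^j_{tm}g_j}\Big]_{t,m}.$$
The factors equal $(2g_i)^{-k}\det E^i$ for $i=j$ and $g_i^{-k}(\det E^i+o(1))$ for $i<j$. All are nonzero.

**The case $C$ odd and $k=2$.** Take $C-2$ scalar blocks with $G_t=A_m=g_i$, where $g_1\gg\dots\gg g_{C-2}\gg1$. In these blocks put $T_{11}=-1$ and $T_{01}=T_{02}=T_{12}=1$. Add the $2\times2$ block with $G_0=I$, $G_1=\operatorname{diag}(1,4)$ and
$$T_{01}=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad T_{11}=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad T_{02}=\begin{pmatrix}2&3\\3&1\end{pmatrix},\quad T_{12}=\frac1{10}\begin{pmatrix}-2&18\\18&13\end{pmatrix}.$$
In this block, $A_1=\operatorname{diag}(1,4)$ and $A_2=\begin{pmatrix}13&9\\9&10\end{pmatrix}$. Direct multiplication verifies (R1). For the full matrices, $\det T_{11}=1$ and $\det T_{12}\det T_{01}=-7=\det T_{02}$, which gives (R2).

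The operators $\mathcal L_{tm}$ preserve the block decomposition. The factors of $\Delta_2$ involving a scalar block are nonzero as in the first case, because its sign matrix is invertible.

A kernel vector in the last block would give symmetric $Y_0,Y_1$, not both zero, with $\mathcal L_{0m}[Y_0]=\mathcal L_{1m}[Y_1]$ for $m=1,2$. Let $(x,y,z)$ be the entries $(11,12,22)$ of $Y_1$. The equation for $m=1$ makes those of $Y_0$ equal to $(x,-y,-2z)$. The equation for $m=2$ becomes
$$11x=51y,\qquad 2y+3z=0,\qquad 3x-20y-33z=0,$$
whose only solution is zero. ∎

### C.5 Proof of Theorem 3(i) and (ii)

Fix a generic instance. A list $A'$ reproduces $W_0,\dots,W_n$ exactly when
$$\sum_mT(G_t,A'_m)=S_t\qquad(0\le t<n),\tag{7}$$
where $G_t$ and $S_t$ are the observed matrices. By Lemma 3 and relabeling, the derivative of (7) in any $n$ client matrices is invertible at $A$. The implicit function theorem proves (i).

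The map $x\mapsto y=(G_0,S_0,\dots,S_{M-1})$ has invertible derivative when $\Delta_M\ne0$. Indeed, a kernel vector fixes every $G_t$ to first order, so it lies in the kernel of $[\mathcal L_{tm}^{-1}]$. The image of the map thus has nonempty interior. By (G), the $(M+1)d$ entries of $y$ are algebraically independent.

Let a PSD list $A'$ satisfy (7) with $n=M$. The entries of $y$ are algebraic over $\mathbb Q(G_0,A')$. Comparing transcendence degrees shows that
$$(G_0,A')\text{ is generic, and }A'\text{ is algebraic over }\mathbb Q(G_0,A).\tag{8}$$
In particular, $A'$ is positive definite, and Lemma 3 makes it an isolated solution. The PSD solutions form a compact set, because $0\preceq T(G_0,A'_m)\preceq S_0$. Hence there are finitely many.

Generic lists have pairwise nonproportional members. By Corollary 1(ii), a solution that is not a reordering of $A$ has a different map $S$. Two different analytic maps agree only on a null set, so almost every fresh broadcast excludes all such solutions. ∎

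## Appendix D. Uniqueness within one run

This appendix proves Theorem 3(iii). Assume $M\ge3$, and put $\vartheta_t=(T_{t1}^{-1},\dots,T_{tM}^{-1})\in\mathbb R^{Md}$.

### D.1 A spanning lemma

**Lemma 4.** *At a generic instance, $\vartheta_0,\dots,\vartheta_{Md-1}$ form a basis.*

*Proof.* **1. For each $m$ and $n$, the matrices $T_{tm}^{-1}$, $t\ge n$, span all symmetric matrices.** By (G) and continuity, one example suffices. Let two other clients generate the orbit (6), and give all remaining clients weight zero. Choose the block parameters so that the numbers $q$ and $q^2$, over all blocks, are distinct.

Write $G_t=\operatorname{diag}(x_{ti}^2)$ with $x_{ti}>0$. In a block, these sequences are $1-\Theta(q^{2t})$ and $\Theta(q^t)$. Their distinct rates make the $C$ sequences $(x_{ti})_{t\ge n}$ linearly independent for every $n$. For $i\ne j$, the ratio $x_{ti}/x_{tj}$ converges in $[0,\infty]$ and is not eventually constant, so it takes infinitely many values.

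Give $A_m$ diagonal entries $a_i^2$, with $a_i>0$, and off-diagonal entries $\delta$. Linearizing $TGT=A$ gives
$$(T_{tm}^{-1})_{ii}=\frac{x_{ti}}{a_i}+O(\delta),\qquad (T_{tm}^{-1})_{ij}=-\frac{\delta}{a_ia_j}\,\frac{x_{ti}x_{tj}}{a_ix_{ti}+a_jx_{tj}}+O(\delta^2).$$
It remains to show that the $d$ leading sequences are independent for some $a$.

Start with a nonzero minor formed from the diagonal sequences, and add the pairs $i<j$ one at a time. Given a current minor $\mu(a)\not\equiv0$, choose a new time $t\ge n$ such that $\ell=a_ix_{ti}+a_jx_{tj}$ neither divides the numerator of $\mu$ nor is proportional to the corresponding form at a time already chosen. This is possible because the ratio takes infinitely many values. The enlarged minor has a pole along $\ell=0$, so it is not identically zero.

**2. For each $s$, the vectors $\vartheta_t$, $t\ge s$, span $\mathbb R^{Md}$.** Let their span $\mathcal R$ have dimension $r$ and be generated by the times $s\le t<n$. Fix $t\ge n$. By (G) and Lemma 2, all minors of order $r+1$ of $(\vartheta_s,\dots,\vartheta_t)$ vanish on $X_{t+1}$.

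Hence $\vartheta_t$ stays in $\mathcal R$ when $T_{tm}$ is replaced by any solution related to it by even sign changes. The inverses of these solutions average to zero, since each sign is balanced when $C\ge2$. Subtracting the average shows that $(0,\dots,T_{tm}^{-1},\dots,0)\in\mathcal R$. Step 1 gives $\mathcal R=\mathbb R^{Md}$.

**3. The rank increases in every round until it is full.** Let $r(s,l)$ be the generic rank of $\vartheta_s,\dots,\vartheta_{s+l-1}$, which is also their largest rank over all instances. A shifted run is a run, so $r(s+1,l)\le r(s,l)$. For all large $s$ and all $l\le Md$, it therefore equals a limit $r(l)$.

Suppose $r(l+1)=r(l)$ for some $l<Md$. Then consecutive late windows of length $l$ have the same span, so a whole tail has rank at most $l$. This contradicts Step 2. Thus $r(0,Md)\ge r(Md)=Md$. ∎

### D.2 Proof of Theorem 3(iii)

Let $A'$ satisfy (7) with $n=Md$. Let $\mathsf D$ be differentiation with respect to an entry of $G_0$ on the field $\mathbb Q(G_0,A)$, extended to its algebraic closure. By (8), it acts on both runs, and $\mathsf DA_m=0$.

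Apply $\mathsf D$ to $T_{tm}G_tT_{tm}=A_m$, multiply by $T_{tm}^{-1}$, take traces and sum over $m$. This gives
$$2\operatorname{tr}(G_t\,\mathsf DS_t)+\operatorname{tr}(S_t\,\mathsf DG_t)=\sum_m\operatorname{tr}(T_{tm}^{-1}\,\mathsf DA_m)=0 .$$
The same computation applies to $A'$, with the same left side for $t<Md$. Therefore $\mathsf DA'$ is orthogonal to the vectors $\vartheta'_0,\dots,\vartheta'_{Md-1}$ of the second run. By (8) and Lemma 4, $\mathsf DA'=0$.

This holds for every entry of $G_0$. In characteristic zero, it follows that $A'$ is algebraic over $\mathbb Q(A)$. The entries of $G_0$ are then algebraically independent over $\mathbb Q(A,A')$.

The analytic algebraic map $G\mapsto\sum_mT(G,A_m)-\sum_mT(G,A'_m)$ vanishes at $G_0$. By (G) over $\mathbb Q(A,A')$, it vanishes identically. Corollary 1(ii) now shows that $A'$ is a reordering of $A$. ∎
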